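# The c-tree correction in the spin glass approach to the feedback vertex set problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou's spin glass model replaces the global cycle constraints of the feedback vertex set (FVS) problem by local ones, at the price of tolerating one cycle in each occupied component. Its ground-state energy therefore falls below the minimum FVS weight, by an amount estimated to be $O(N/\ln N)$ on sparse random graphs with $N$ vertices. For any fixed vertex weights in $[0,1]$, we prove that the mean error is $O((N\ln N)^{1/4})$ on Erdős–Rényi graphs of any fixed mean degree, and $O(N^{1/3})$ on regular random graphs of any fixed degree. The proofs assume nothing about replica symmetry. Long cycles alone do not explain these bounds: we construct unweighted graphs of bounded degree and logarithmic girth whose error is of order $N/\ln N$. On the unweighted periodic cubic lattice of side $L$, we show that the minimum FVS size exceeds the classical lower bound $2L^3/5$ by $O(L)$ for even $L$ and by $\Theta(L^2)$ for odd $L$.

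## 1 Introduction

A feedback vertex set (FVS) of an undirected graph is a set of vertices whose deletion leaves a forest. Finding one of minimum weight is NP-hard [1]. The problem is also awkward for statistical physics, because the absence of cycles is not a local condition.

Zhou [2] got around this obstacle by letting each retained vertex point to at most one parent. The resulting spin glass model has only local constraints. It is the basis of a mean field theory, of an efficient decimation algorithm, and of later work on glass transitions [3]. The encoding is not exact, as Braunstein and co-authors have emphasized [4]. Besides trees it admits *c-trees*, which are components with exactly one cycle. Its ground states really solve the pseudoforest deletion problem [5]. We call the difference between the two optima the *c-tree correction*. It is the most that an exact encoding could add to the ground-state energy.

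In [2] the correction on a random graph with $N$ vertices is estimated as $O(N/\ln N)$, because almost all cycles have at least logarithmic length. Janson and Thomason [6] had used the scarcity of short cycles in a similar way to obtain $o(N)$ comparisons. More is known when the optimum can be computed, as for random cubic graphs [7]. For general degrees we know of no earlier bound of the form $N^{1-\varepsilon}$. The difficulty is that a ground state is selected from exponentially many configurations, and this selection might favour configurations with many cycles.

We show that its power to do so is limited. For vertex weights in $[0,1]$ chosen independently of the graph, the mean correction is $O((N\ln N)^{1/4})$ on Erdős–Rényi (ER) graphs of fixed mean degree. It is $O(M^{1/3})$ in the configuration model with $M$ edges and an arbitrary degree sequence. For sparse graphs both bounds are $o(\sqrt N)$, so a limit law on the scale $\sqrt N$ for either optimum would hold for the other. In the opposite direction, we give graphs of logarithmic girth on which the order $N/\ln N$ is attained.

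The proofs remove one edge and put it back at random. This device is familiar from switching arguments [8] and from the interpolation method [9]. What we add is an exact description of the vertices to which the edge can be reattached without changing the ground state. It holds for every objective function, so we never need to know the ground state itself.

The remaining undirected examples of [2] are periodic lattices. On the cubic lattice the decimation algorithm deleted $41.9\%$ of the vertices, against the Beineke–Vandell lower bound of $2/5$ [10]. In two dimensions the corresponding bound is attained up to an additive constant for every side length [11]; for meshes see [12]. We show that in three dimensions the excess is $O(L)$ for even side length $L$, and of order $L^2$ for odd $L$.

Section 2 fixes the definitions and Section 3 describes ground states in a cavity graph. Sections 4 and 5 treat the two random ensembles, Section 6 gives the example of large girth, and Section 7 treats the cubic lattice. Section 8 lists what remains open.

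## 2 The spin glass model and its c-trees

Let $G$ have vertices $1,\dots,N$ and $M$ edges, each made of two half-edges. We allow loops and multiple edges, which create cycles of length one and two. Vertex $i$ has a fixed weight $w_i\in[0,1]$. We write $G[S]$ for the subgraph induced by $S$.

A *solution* of the model of [2] consists of a set $S$ of occupied vertices and an orientation of $G[S]$ in which every vertex has at most one outgoing edge. An occupied vertex with no outgoing edge is a root. The solution has statistical weight $\exp(x\sum_{i\in S}w_i)$, where $x>0$, and $Z(G)$ is the sum of these weights. A set $S$ supports a solution exactly when every component of $G[S]$ is a tree or a c-tree. Such a set is called *legitimate*.

Let $W_0(G)$ be the minimum weight of a FVS. Let $W_1(G)$ be the minimum weight of the complement of a legitimate set, which is the ground-state energy of the model. The c-tree correction is
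$$\Delta(G)=W_0(G)-W_1(G).$$
Suppose an optimal legitimate set has $n_c$ c-trees. Deleting one vertex from each cycle gives
$$0\le\Delta(G)\le n_c. \tag{1}$$
If $G'$ is obtained from $G$ by removing $r$ edges, then $W_0(G)\le W_0(G')+r$ and $W_1(G)\ge W_1(G')$. Hence
$$\Delta(G)\le\Delta(G')+r. \tag{2}$$

In the *ER multigraph*, the $2M$ half-edges are placed on independent uniformly random vertices. In the *configuration model*, each vertex has a prescribed number of half-edges, and these are paired uniformly at random. Conditioning on simplicity gives the uniform simple graph with $M$ edges, or with the prescribed degrees. As $N\to\infty$, the probability of simplicity stays bounded away from zero for ER multigraphs of bounded mean degree and for regular graphs of fixed degree (see [8] for the latter). In these cases conditioning increases the mean of a non-negative quantity by at most a constant factor.

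## 3 Ground states in a cavity graph

A *state* is a pair $\sigma=(S,R)$ with $R\subseteq S\subseteq\{1,\dots,N\}$. The elements of $R$ are its roots. The state is *admissible* for $G$ if each component of $G[S]$ is either a tree with at most one root or a c-tree with no root. The empty state is always admissible.

Before drawing the graph, we fix a total order $\prec$ on the states such that adding a root always gives a higher state. Let $\sigma(G)=(S,R)$ be the highest admissible state, and let $n_c(G)$ be the number of c-trees in $G[S]$. By maximality, every tree component of $G[S]$ has exactly one root.

For the FVS problem we order the states first by the weight of $S$, then by $|R|$, and then arbitrarily. With this choice $S$ is an optimal legitimate set, and (1) applies. The estimates of $n_c$ below hold for every order of the kind just described.

An edge $e$ of $G[S]$, directed from its tail $i$ to its head $j$, is an *arc* if the component of $i$ in $G[S]-e$ is a rootless tree. We denote this tree by $T_e$. An edge off the cycles is an arc in exactly one direction, towards the root or the cycle of its component. An edge on a cycle is an arc in both directions. (A loop also has two directions.)

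An *arc walk* follows arcs from tail to head and uses no edge twice. A vertex off the cycles has at most one outgoing arc. A vertex on a cycle has two, both along the cycle, and a walk that has taken one of them cannot turn back. So at most two arc walks of a given length start at any vertex.

Let $m_t(e)$ be the number of vertices of $T_e$ at distance $t$ from the tail, measured in $T_e$. The path from such a vertex to the tail, followed by $e$, is an arc walk of length $t+1$. Therefore
$$\sum_{\text{arcs }e}m_t(e)\le 2N\qquad(t\ge0). \tag{3}$$

Now let $H$ be a cavity graph, to which one edge is to be added. Call a vertex *free* in an admissible state of $H$ if it is unoccupied or lies in a rootless tree component. Let $\sigma_i$ be the highest admissible state of $H$ in which $i$ is free, and put
$$B_i=\{j:\sigma_j\preceq\sigma_i\}.$$
We call $i$ *active* if it is occupied in $\sigma_i$. Its component in that state is then a rootless tree $T_i$.

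**Lemma 1.** *The new edge $e$ of $H+ij$, directed from $i$ to $j$, is an arc if and only if $i$ is active and $j\in B_i$. In that case $\sigma(H+ij)=\sigma_i$ and $T_e=T_i$.*

*Proof.* A state is admissible for $H+ij$ exactly when it is admissible for $H$ and at least one of $i,j$ is free. This is clear if one of the two is unoccupied. If both are occupied, the new edge either joins two components, of which one must be a rootless tree, or closes a cycle in a single component, which must be a rootless tree. Consequently
$$\sigma(H+ij)=\max(\sigma_i,\sigma_j). \tag{4}$$

If $e$ is an arc, then $i$ is occupied and free in $\sigma(H+ij)$, regarded as a state of $H$. By (4) this state equals $\sigma_i$. So $i$ is active, $j\in B_i$ and $T_e=T_i$.

Conversely, let $i$ be active and $j\in B_i$. Then $\sigma(H+ij)=\sigma_i$. The vertex $j$ is occupied, since otherwise $T_i$ would be a rootless tree component in the highest state of $H+ij$. Thus $e$ is an arc. ∎

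The head of an arc can thus be moved anywhere in $B_i$ without changing the highest state. Moreover, few of the sets $B_i$ are small. If the vertices are listed as $i_1,\dots,i_N$ in non-decreasing order of $\sigma_i$, then
$$\{i_1,\dots,i_p\}\subseteq B_{i_p}. \tag{5}$$

## 4 Erdős–Rényi random graphs

**Theorem 1.** *Let $G$ be the ER multigraph with $M\le cN/2$, where $c\ge1$. For every order as in Section 3,*
$$\mathbb E\,n_c(G)\le 10\sqrt c\,\bigl[N(1+\ln N)\bigr]^{1/4}.$$
*The same bound holds for $\mathbb E\,\Delta(G)$, for any fixed weights in $[0,1]$. For simple ER graphs with fixed $c$, both means are $O((N\ln N)^{1/4})$.*

We may assume $M\ge1$. For a non-negative function $F$ of a graph and two vertices, write
$$\langle F\rangle=\mathbb E\sum_{\text{arcs }e}F(G-e,\ \text{tail of }e,\ \text{head of }e).$$
There are $2M$ directed edges, and the ends of each are uniform and independent of the other edges. So Lemma 1 gives
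$$\langle F\rangle=\frac{2M}{N^2}\,\mathbb E\sum_{i\text{ active}}\ \sum_{j\in B_i}F(H,i,j), \tag{6}$$
where $H$ is the ER multigraph with $M-1$ edges.

The quantities $b=|B_i|$ and $m_t$ depend on $(H,i)$ only. By (5), at most $k$ vertices have $|B_i|\le k$, and $\sum_i|B_i|^{-1}\le1+\ln N$. With $\gamma=c(1+\ln N)$, we obtain
$$\langle\mathbf 1_{b\le k}\rangle\le\frac{ck^2}{N}\quad(k>0),\qquad \langle b^{-2}\rangle\le\frac{\gamma}{N}. \tag{7}$$

The new arc lies on a cycle of length $\ell$ exactly when $j$ belongs to $T_i$ and has distance $\ell-1$ from $i$ there. At most $m_{\ell-1}$ of the $b$ possible heads have this property. Hence, for any function $f\ge0$,
$$\bigl\langle f(b)\,\mathbf 1_{\text{on an }\ell\text{-cycle}}\bigr\rangle\le\bigl\langle f(b)\,m_{\ell-1}/b\bigr\rangle. \tag{8}$$

To use (8) for short cycles, we show that the trees $T_e$ grow only polynomially in mean square, even when the surrounding graph grows exponentially.

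**Lemma 2.** *For all $t\ge0$,*
$$\langle m_t^2\rangle\le16\gamma N(t+1)^2,\qquad \langle m_t/b\rangle\le4\gamma(t+1).$$

*Proof.* The sum $\sum_e m_t(e)^2$ counts triples $(e,v,v')$ in which $v$ and $v'$ both have distance $t$ from the tail in $T_e$. By (3), at most $2N$ triples have $v=v'$.

If $v\ne v'$, the two paths to the tail first meet at a vertex $j$, after $s$ steps each, where $1\le s\le t$. They enter $j$ along different edges, and their arc walks leave $j$ along a third. The two entering edges cannot both lie on a cycle, because $j$ would then have no outgoing arc along a third edge. After possibly exchanging $v$ and $v'$, we may suppose that the arc $e'$ by which the walk from $v$ enters $j$ is off the cycles.

Let $a_s(e')$ count the vertices from which an arc walk of length $s$, not using $e'$, ends at the head of $e'$. Then $v$ is counted by $m_{s-1}(e')$, and $v'$ is counted by $a_s(e')$. Given $v$, there are at most two choices of $e$. Allowing a further factor two for the exchange, we get
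$$\sum_e m_t(e)^2\le2N+4\sum_{s=1}^{t}\ \sum_{e'\text{ off the cycles}}m_{s-1}(e')\,a_s(e'). \tag{9}$$

Apply (6) to $e'$, and fix $H$ and the tail $i$. The head $j$ ranges over $B_i\setminus T_i$, and the highest state is always $\sigma_i$. The walks counted by $a_s$ lie outside $T_i$. The arcs outside $T_i$ do not depend on $j$, because attaching a rootless tree to a component changes none of that component's arcs. Each vertex starts at most two walks of length $s$, so the sum of $a_s$ over these $j$ is at most $2N$. Taking means in (9) therefore gives
$$\langle m_t^2\rangle\le2N+8N\sum_{s=0}^{t-1}\langle m_s/b\rangle.$$

We finish by induction on $t$. If the second assertion holds for all $s<t$, then
$$\langle m_t^2\rangle\le2N+16\gamma Nt(t+1)\le16\gamma N(t+1)^2.$$
By the Cauchy–Schwarz inequality and (7),
$$\langle m_t/b\rangle\le\langle m_t^2\rangle^{1/2}\langle b^{-2}\rangle^{1/2}\le4\gamma(t+1).\qquad∎$$

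*Proof of Theorem 1.* Let $X_\ell$ be the number of c-trees whose cycle has length $\ell$. Each such cycle carries $2\ell$ arcs, so (8) and Lemma 2 give
$$\mathbb E X_\ell\le2\gamma\qquad\text{for every }\ell\ge1. \tag{10}$$

For long cycles we use a second estimate. Fix real numbers $J,k>0$ and consider the cycles with $J<\ell\le2J$. We count their arcs with $b\le k$ by (7), and their arcs with $b>k$ by (8) and (3). This yields
$$\sum_{J<\ell\le2J}\mathbb EX_\ell\le\frac{ck^2}{2NJ}+\sum_{J<\ell\le2J}\frac{N}{k\ell}\le\frac{ck^2}{2NJ}+\frac Nk.$$
For $k=(N^2J/c)^{1/3}$ the right-hand side equals $\frac32(cN/J)^{1/3}$.

Sum this bound over $J,2J,4J,\dots$, and use (10) for $\ell\le J$. Since $\frac32(1-2^{-1/3})^{-1}<8$,
$$\mathbb E\,n_c\le2\gamma J+8(cN/J)^{1/3}.$$
The choice $J=(cN)^{1/4}\gamma^{-3/4}$ gives $10(cN\gamma)^{1/4}$, as claimed. The other assertions follow from (1) and from conditioning on simplicity. ∎

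At a fixed finite value of $x$ the matter is much simpler.

**Proposition 1.** *Let $G$ be the multigraph of Theorem 1, and draw a solution with probability proportional to its statistical weight. The mean total length of its cycles is at most $c[1+(c+1)e^x]$.*

*Proof.* Let $Z_{ij}(H)$ be the total weight of the solutions of $H$ in which $j$ belongs to a tree rooted at $i$. The mean in question equals
$$\frac{2M}{N^2}\,\mathbb E\sum_{i,j}\frac{Z_{ij}(H)}{Z(H+ij)}.$$
Moving the root from $i$ to $j$ shows that $\sum_jZ_{ij}(H)\le Z(H)$.

The denominator is at least the weight of the solutions of $H$ in which $i$ is unoccupied. Emptying an occupied vertex $i$ of degree $d_i$ is an at most $(d_i+1)$-to-one map on solutions, and it divides the weight by at most $e^x$. So $Z(H+ij)\ge Z(H)/[1+(d_i+1)e^x]$. Summing over $i$ completes the proof. ∎

## 5 Random graphs with prescribed degrees

When the degrees are prescribed, a removed edge can be put back in only one way. We make room by first removing $r$ other edges, at the cost given by (2).

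**Theorem 2.** *For the configuration model with any degree sequence and $M$ edges, and for any fixed weights in $[0,1]$,*
$$\mathbb E\,\Delta(G)\le10\lceil M^{1/3}\rceil.$$
*In particular, $\mathbb E\,\Delta=O(N^{1/3})$ on simple regular random graphs of any fixed degree.*

*Proof.* Put $r=\lceil M^{1/3}\rceil$. Since $\Delta\le M$, we may assume $r<M$. Remove $r$ uniformly chosen edges to obtain $G'$. This is a uniform pairing that leaves $2r$ half-edges unpaired. By (1) and (2), it suffices to prove $\mathbb E\,n_c(G')\le9r$.

At most $2r$ c-trees of $\sigma(G')$ carry an unpaired half-edge. Call the other c-trees *closed*. We show that their mean number is at most $7r$.

Removing one more uniform edge gives a cavity graph $H$ with a set $P$ of $2r+2$ unpaired half-edges. Given $H$, the removed edge joins a uniformly random pair from $P$. For a half-edge $\alpha\in P$ at vertex $i$, let $P_\alpha$ consist of the other half-edges of $P$ whose vertices lie in $B_i$, and put $b=|P_\alpha|$. By Lemma 1, the mean of a sum over the arcs of $G'$ is now
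$$\langle F\rangle=\frac{2(M-r)}{(2r+2)(2r+1)}\,\mathbb E\sum_{\alpha}\ \sum_{\beta\in P_\alpha}F(H,\alpha,\beta), \tag{11}$$
where $\alpha$ runs over the half-edges of $P$ at active vertices.

Sorting $P$ as in (5) shows that at most $k+1$ half-edges have $b\le k$. So for integers $k\ge1$,
$$\langle\mathbf 1_{b\le k}\rangle\le\frac{2Mk(k+1)}{4r^2}\le rk^2. \tag{12}$$

Say that $(H,\alpha)$ has *type $t$* if $T_i$ carries exactly one half-edge of $P$ besides $\alpha$, and this half-edge is at distance $t$ from $i$ in $T_i$. Every arc on the $\ell$-cycle of a closed c-tree has type $\ell-1$.

For a pair of type $t$, at most one choice of $\beta$ closes a cycle. Every other choice produces an arc off the cycles, and leaves the distinguished half-edge unpaired in $G'$. That half-edge determines the arc: it is the last step of the unique arc walk of length $t+1$ that starts there and uses no cycle edge. So $G'$ has at most $2r$ arcs of type $t$ off the cycles. When $b>k$ there are at least $k$ choices of this second kind, and (11) gives
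$$\bigl\langle\mathbf 1_{\text{type }t,\ \text{on a cycle},\ b>k}\bigr\rangle\le\frac{2r}{k}. \tag{13}$$

Now consider the closed c-trees with $8^p\le\ell<8^{p+1}$, and take $k=2^p$. By (12) and (13), their mean number is at most
$$\frac{r4^p}{2\cdot8^p}+\sum_{8^p\le\ell<8^{p+1}}\frac{r}{2^p\ell}\le\frac{7r}{2}\,2^{-p}.$$
Summing over $p\ge0$ gives $7r$. ∎

## 6 Graphs of large girth

If every cycle of $G$ has length at least $\frac12\ln N$, then (1) gives $\Delta\le2N/\ln N$. No argument based on cycle lengths alone can improve the order of this bound.

**Theorem 3.** *For infinitely many $N$ there is a simple graph with $N$ vertices, all of degree $3$ or $4$, whose girth is at least $\frac12\ln N$ and for which, with unit weights,*
$$\Delta\ge\frac{N}{4\ln N}.$$

*Proof.* Let $g\ge4$ and $n=4g3^g$. Take a set $V$ of $n$ vertices arranged in disjoint cycles of length $g$, and a set $U$ of $n/4$ further vertices, called hubs. Then $N=5g3^g$ and $\frac12\ln N\le g\le\ln N$. We join each vertex of $V$ to one hub, so that every hub has degree four and the girth remains $g$.

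That this is possible follows from an exchange argument in the style of Erdős and Sachs [13]. Take a largest partial assignment with hub degrees at most four and girth $g$. If it is incomplete, there are an unassigned vertex $v\in V$ and a hub $u$ of degree less than four. At most $4\cdot3^g<n$ vertices are within distance $g$ of $\{u,v\}$, so some $v'\in V$ is farther away.

If $v'$ is unassigned, add the edge $v'u$. Otherwise replace its edge $v'u'$ by the two edges $v'u$ and $vu'$. In the first case, a new cycle contains an old path from $u$ to $v'$. In the second case, a new cycle contains either an old path from $\{u,v\}$ to $\{u',v'\}$, or an old path from $u'$ to $v'$ avoiding the removed edge. All these paths have length at least $g-1$. The girth is therefore preserved, which contradicts maximality.

In the completed graph $V$ is legitimate, so $W_1\le|U|$. Write an arbitrary FVS as $(U\setminus Y)\cup X$, with $Y\subseteq U$ and $X\subseteq V$. It meets all the original cycles, so $|X|\ge n/g$.

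The remaining forest has $n-|X|+|Y|$ vertices and at least $(n-2|X|)+(4|Y|-|X|)$ edges. Hence $3|Y|\le2|X|$, and the FVS has at least $|U|+|X|/3$ vertices. It follows that
$$\Delta\ge\frac n{3g}=\frac{4N}{15g}\ge\frac N{4\ln N}.\qquad∎$$

By Theorem 2, pairing the half-edges of this same graph at random reduces the mean correction to $O(N^{1/3})$.

## 7 The cubic lattice

Let $G$ be the periodic cubic lattice $(\mathbb Z/L\mathbb Z)^3$, with $L\ge3$, $N=L^3$ and unit weights. Suppose that the complement of $\Gamma$ is legitimate and has $\tau$ tree components, and that $e(\Gamma)$ edges have both ends in $\Gamma$. Counting edges gives $3N=(N-|\Gamma|-\tau)+6|\Gamma|-e(\Gamma)$, that is,
$$5|\Gamma|=2N+e(\Gamma)+\tau. \tag{14}$$
In particular $W_0\ge W_1\ge2N/5$.

**Theorem 4.** *There is an absolute constant $C$ such that*
$$0\le W_0-\tfrac25L^3\le CL\quad\text{for even }L,$$
$$\tfrac3{40}L^2\le W_0-\tfrac25L^3\le CL^2\quad\text{for odd }L.$$
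*In particular, $\Delta=O(N^{1/3})$ for even $L$.*

Call a point $y\in\mathbb Z^3$ even or odd according to the parity of $y_1+y_2+y_3$.

*Proof of the lower bound for odd $L$.* Let $\Gamma$ be a FVS. Call a unit cube *good* if none of its edges lies inside $\Gamma$. In a good cube, all vertices of $\Gamma$ have the same parity. Otherwise two of them would be antipodal, and the other six vertices would form a hexagon avoiding $\Gamma$. (Independent feedback vertex sets of hypercubes were studied by Pike [14].)

Every face contains a vertex of $\Gamma$, so two good cubes sharing a face have the same parity. Take a ring of $L$ cubes parallel to an axis and unroll it in $\mathbb Z^3$. Translation by $L$ along the axis reverses parity, so the cubes of the ring cannot all be good.

There are $3L^2$ rings, and each edge belongs to eight of them. Thus $e(\Gamma)\ge3L^2/8$, and (14) gives the bound. ∎

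For the upper bounds we start from straight chains placed on the perfect Lee code of the square lattice [15]. We claim no novelty for the resulting density $2/5$ (compare [12]). On a torus, however, straight chains close up into order $L^2$ c-trees, and for even $L$ they fit only if $5$ divides $L$. We remove both defects by means of planar walls, at which every chain takes a sideways step at no cost in (14).

*Proof of the upper bounds.* First let $L$ be even. We may assume $L\ge600$.

*The pattern.* Let $e_1,e_2,e_3$ be the unit vectors, and put $\varphi(y)=2y_2+y_3 \bmod 5$. Define
$$\begin{aligned}
\nu_0&=(1,1,1),& \nu_1&=(1,-1,1),& \nu_2&=(1,-1,-1),\\
u_0&=e_2,& u_1&=e_3,& u_2&=-e_2.
\end{aligned}$$
The $\nu_k$ are linearly independent modulo $5$, and $\varphi(2u_k)\ne0$. So we can choose $q_0,q_1,q_2\in\{1,\dots,5\}$ with
$$\sum_kq_k\,\varphi(2u_k)\,\nu_k\equiv L\,(0,2,1)\pmod5. \tag{15}$$
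Put
$$g_k(y)=\sum_{p=1}^{q_k}\Bigl\lceil\frac{\nu_k\cdot y-100p}{L}\Bigr\rceil,\qquad h(y)=\sum_k\varphi(2u_k)\,g_k(y).$$
Occupy all odd points, together with the even points $y$ for which $\varphi(y)\equiv h(y)\pmod 5$. By (15), this pattern has period $L$ in each direction.

Each pair $(k,p)$ defines a *wall*. A point $y$ is *on* this wall if $\nu_k\cdot y-100p$ is a multiple of $L$, and *near* it if this number is within $10$ of a multiple of $L$. Let $D$ be the set of vertices of the torus near two different walls. Two such walls are not parallel. For $k\ne k'$, prescribing $\nu_k\cdot y$ and $\nu_{k'}\cdot y$ modulo $L$ leaves at most $2L$ choices of $y$. Hence $|D|=O(L)$. Within distance two of a vertex outside $D$, at most one of the ceiling terms varies.

*Local structure.* Consider an odd point $y$. Suppose first that $h$ takes a single value $h_0$ on its six neighbours. The increments of $\varphi$ towards them are $0,0,\pm1,\pm2$. So $y$ has exactly one occupied neighbour, except when $\varphi(y)\equiv h_0$, in which case its occupied neighbours are $y\pm e_1$.

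Suppose next that $h=h_0$ at the three points $y-e_i$, and $h=h_0+4$ at the three points $y+e_i$. This is the situation at a wall with $k=0$. The occupied neighbours of $y$ are then as follows.

| $\varphi(y)-h_0 \bmod 5$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| occupied neighbours | $y-e_1$ | $y-e_3$ | $y\pm e_2$ | $y+e_3$ | $y+e_1$ |

The rotation $(y_1,y_2,y_3)\mapsto(y_1,-y_3,y_2)$ multiplies $\varphi$ by $3$ and sends $(\nu_k,u_k)$ to $(\nu_{k+1},u_{k+1})$. So the same description holds at the other walls, with the pair $y\pm u_k$ in place of $y\pm e_2$.

Thus every odd vertex outside $D$ has one or two occupied neighbours. Every occupied even vertex $y\notin D$ has four neighbours that are leaves, and two that link it to a predecessor and a successor. The successor is $y+2u_k$ if $y$ is on a wall of index $k$, and $y+2e_1$ otherwise.

Now empty all vertices of $D$, and let $\Gamma$ be the set of unoccupied vertices. The occupied components are paths or cycles with leaves attached. Every tree component is adjacent to $D$, and every edge inside $\Gamma$ has an end in $D$. So $\tau$ and $e(\Gamma)$ are both at most $6|D|$, and (14) gives $|\Gamma|=2N/5+O(L)$.

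*The remaining cycles.* Follow a cycle from each even vertex to its successor, and lift it to $\mathbb Z^3$. Its total displacement is $Lz$ for some $z\in\mathbb Z^3$. Let $J_k$ be the number of steps equal to $2u_k$. Since the cycle avoids $D$, the function $g_k$ increases by one at each such step and is unchanged at all other steps. Therefore
$$J_k=q_k\,\nu_k\cdot z,\qquad Lz_2=2(J_0-J_2),\qquad Lz_3=2J_1.$$

Suppose that all $J_k<L/2$. Then $z_2=z_3=0$, so $J_1=0$, and hence $z_1=0$. The cycle would have no steps at all, which is impossible.

So some $J_k\ge L/2$, and then $|z_1|+|z_2|+|z_3|\ge L/10$. The cycle therefore has length at least $L^2/10$. There are at most $10L$ such disjoint cycles, and deleting one vertex from each proves the bound for even $L$.

For odd $L$, use the pattern with $h=0$ on $\{0,\dots,L-1\}^3$. Let $D$ consist of the vertices having a coordinate in $\{-2,\dots,2\}$ modulo $L$. Emptying $D$ cuts every chain, and again $\tau,e(\Gamma)\le6|D|=O(L^2)$. Equation (14) completes the proof. ∎

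## 8 Conclusion and discussions

On sparse random graphs, the local encoding of [2] is far more accurate than its original error estimate suggests. With weights in $[0,1]$, an exact encoding would raise the mean ground-state energy by only $O((N\ln N)^{1/4})$ on ER graphs of fixed mean degree, and by $O(N^{1/3})$ on regular random graphs of fixed degree. These statements concern the true ground states of the model. The accuracy of the replica-symmetric approximation to them is a separate matter.

We have not shown that the exponents $1/4$ and $1/3$ are optimal. Some growth is unavoidable in Theorem 2: with unit weights and all degrees equal to two, $\Delta$ is the number of cycles of the graph, whose mean is of order $\ln N$. It is natural to ask whether $O(\ln N)$ is the correct bound in both ensembles. For ER graphs, it would suffice to improve the second estimate of Lemma 2 to $\langle m_t/b\rangle=O(1)$. If that fails, one must exploit the fact that only the vertices of $T_i\cap B_i$ can close a cycle.

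On the cubic lattice, two questions remain. One is the coefficient of $L^2$ for odd $L$. The other is whether the excess for even $L$ really grows linearly.
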